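# Tight Limits on Approximating the Minimum Feature Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m$ linearly separable examples with $n$ features, we ask for a separating linear threshold function that uses as few features as possible. We determine, as a function of $m$, the order of the best approximation factor attainable in polynomial time. For rational examples it is $\Theta(m)$, unless FPT = W[1]. For Boolean examples it is $\Theta(m\log\log m/\log m)$, unless W[1] has randomized fixed-parameter algorithms. As a function of $n$, the best factor lies between $n/(\log n)^{O(\log\log n)}$ and $O(n/\log n)$, unless NP has subexponential-time algorithms.

**Keywords:** linear threshold, feature selection, approximation algorithm, parameterized complexity, expander.

## 1 Introduction

Suppose a learner holds $m$ labelled examples with $n$ features each, and wants a linear threshold function that fits them while ignoring as many features as it can. Van Horn and Martinez (1994) named this problem MINIMUM FEATURE SET (MIN FS). By a transformation from set cover, they ruled out constant-factor approximation unless P = NP, and $o(\log m)$-factor approximation unless NP $\subseteq$ DTIME$[n^{\log\log n}]$. Amaldi and Kann (1998) raised the factor to $2^{\log^{1-\epsilon}n}$, assuming that NP lacks quasi-polynomial algorithms. That is the strongest published bound for MIN FS that we know of. For a close relative, finding the sparsest nonzero vector in a subspace, Hair and Sahai (2026) recently proved NP-hardness of the factor $n^{1-\epsilon}$ over every field.

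In section 2 we record what standard methods achieve: the factors $O(m)$ and $O(n/\log n)$ in general, and $O(m\log\log m/\log m)$ for Boolean examples.

In section 3 we prove that both bounds in $m$ have the optimal order, and that the bound in $n$ is close to optimal:

- MIN FS has no polynomial-time $o(m)$-factor approximation, unless FPT = W[1]. Indeed, it is hard to tell a bounded optimum from an optimum of at least $m-1$, although $m-1$ features suffice for every separable sample.
- On Boolean examples it has no polynomial-time $o(m\log\log m/\log m)$-factor approximation, unless W[1] has randomized fixed-parameter algorithms.
- Unless NP $\subseteq$ SUBEXP, there is a constant $C$ for which it has no polynomial-time $n/(\log n)^{C\log\log n}$-factor approximation, even on Boolean examples. Under the assumption of Amaldi and Kann, the factor $n/2^{\log^{\epsilon}n}$ is excluded for every $\epsilon>0$.

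None of the reductions uses the PCP theorem.

## 2 What efficient minimization can achieve

### 2.1 Preliminaries

We write $\lg$ for $\log_2$ and $[k]$ for $\{1,\dots,k\}$. A vector is *$t$-sparse* if it has at most $t$ nonzero entries.

**Definition 1** A *sample* is a list of $m$ examples $x\in\mathbb Q^n$, each labelled positive or negative. It is *Boolean* if all examples lie in $\{0,1\}^n$. A *separator* is a rational pair $(w,\theta)$ with $w\cdot x>\theta$ on positive examples and $w\cdot x<\theta$ on negative ones. Its *cost* is the number of nonzero entries of $w$. MIN FS asks for a separator of least cost. We call this cost opt, and set $\mathrm{opt}=\infty$ if there is no separator.

**Definition 2** MIN FS *can be approximated within* $\phi$ if some polynomial-time algorithm returns a separator of cost at most $\phi\cdot\mathrm{opt}$ on every separable sample.

Linear programming decides whether a given set of features admits a separator. In particular, it recognizes the cases $\mathrm{opt}=0$ and $\mathrm{opt}=\infty$.

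**Definition 3** A *fixed-parameter algorithm for CLIQUE* decides whether a graph with vertex set $V$ has a $k$-clique in time $f(k)|V|^{O(1)}$, where $f$ is computable and the exponent does not depend on $k$. We also put SUBEXP $=\bigcap_{\delta>0}\mathrm{DTIME}[2^{N^\delta}]$ and QP $=\mathrm{DTIME}[2^{(\log N)^{O(1)}}]$.

Such an algorithm exists if and only if FPT = W[1] (Downey & Fellows, 1995). As is customary in this setting, we read $\phi=o(\psi)$ effectively: given a rational $\epsilon>0$, one can compute a point beyond which $\phi<\epsilon\psi$. Without this convention our proofs still give algorithms for $k$-clique whose exponent does not depend on $k$.

We use three published results.

**Theorem 1** (Erdős, 1945) *Suppose at least $q$ of the reals $y_1,\dots,y_r$ have absolute value at least $\delta$. Then the sum of a uniformly random subset of them lies in a given open interval of length $\delta$ with probability at most $q^{-1/2}$.*

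**Theorem 2** (Alon & Vu, 1997, building on Håstad, 1994) *The largest possible absolute value of an entry in the inverse of an invertible $\lambda\times\lambda$ matrix of 0's and 1's is $\lambda^{(1/2+o(1))\lambda}$.*

**Theorem 3** (Guruswami, Umans & Vadhan, 2009)

1. *Let $E$ be irreducible of degree $N$ over $\mathbb F_q$. For $z\in\mathbb F_q$ and a polynomial $x$ of degree less than $N$, put $h_z(x)=\big((x^{\kappa^i}\bmod E)(z)\big)_{0\le i<s}$. Every set $X$ of at most $\kappa^s$ such polynomials satisfies $\sum_z|h_z(X)|\ge(q-N\kappa s)|X|$.*
2. *For $\ell\ge 2b$ there are $\ell^{O(1)}$ maps $\{0,1\}^\ell\to\{0,1\}^b$, uniformly computable in polynomial time, such that the images of any set of at least $2^{2b}$ strings together contain at least $2^{b-1}$ strings.*

Part 2 is their extractor with error $1/2$, with one map for each seed.

### 2.2 Upper bounds

Parts 1 and 3 below are folklore. Part 2 combines the usual weight bound with boosting (Freund & Schapire, 1997), which Jackson and Craven (1996) applied to sparse perceptrons.

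**Theorem 4**

1. *Every separable sample has a separator of cost at most $m-1$, and one can be found in polynomial time.*
2. *On Boolean samples, MIN FS can be approximated within $O(m\log\log m/\log m)$.*
3. *MIN FS can be approximated within $O(n/\log n)$.*

**Proof.** We may assume $1\le\mathrm{opt}<\infty$. Let $A$ have a row $(x,-1)$ for each positive example and $(-x,1)$ for each negative one. The separators are the vectors $v$ with $Av>0$.

For part 1, find any separator $v$, and express $Av$ in a basis of columns of $A$ that includes the last column.

For part 2, let $s=\mathrm{opt}$. The $s$ columns used by an optimal separator, together with the last column, are independent, since otherwise a feature could be dropped. Restricted to these columns, the polyhedron $Av\ge1$ therefore has a vertex. By Cramer's rule this vertex has $\|v\|_1\le(s+2)!$. Put $\beta=\lceil m^{1/3}\rceil$. If $(s+2)!>\beta$, then $s=\Omega(\log m/\log\log m)$, and part 1 gives the claimed factor.

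Otherwise, for any nonnegative row weights $p$, some column or negated column $a$ of $A$ has $p\cdot a\ge\|p\|_1/\beta$. Put $\eta=1/(2\beta)$ and start with all $p_i=1$. Repeatedly choose the signed column $a$ that maximizes $p\cdot a$, and multiply each $p_i$ by $1-\eta a_i$. After $r$ steps, $\|p\|_1\le me^{-2\eta^2r}$. A row in which the chosen columns have nonpositive sum has $p_i\ge(1-\eta^2)^{r/2}\ge e^{-\eta^2r}$. Once $r>\eta^{-2}\ln m$ there is no such row, so we have a separator of cost $O(m^{2/3}\log m)$. The algorithm tries both methods and returns the cheapest separator found.

For part 3, divide the features into $\lceil\lg n\rceil$ nearly equal groups and test all unions of groups. Some union of at most opt groups admits a separator. □

## 3 The limits of efficient minimization

### 3.1 A linear system for cliques

The two bounds in $m$ come from one system of equations. Its intended solution has bounded support, while every spurious solution has support as large as we please.

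**Definition 4** The *sketch* given by maps $h_1,\dots,h_L:V\to[Q]$ is the 0/1 matrix $S$ with row set $I=[L]\times[Q]$ and column set $V$ whose entry $((z,a),v)$ is 1 when $h_z(v)=a$. It is *$t$-injective* if any $t$ or fewer of its columns are independent over $\mathbb R$. It is *$t$-stable* if $\|Sy\|_1\ge\|y\|_1$ for all $t$-sparse $y$.

**Definition 5** Let $G$ be a simple graph on $V$, let $S$ be a sketch, and let $2\le k\le L$. The *clique system* has the following unknowns:

- an array $W$ indexed by $I^k$;
- for each $i<j$, an array $W_{ij}$ indexed by $k$-tuples that have adjacent vertices in positions $i,j$ and elements of $I$ elsewhere.

We extend $W_{ij}$ by zero to non-adjacent pairs. Let $S_{ij}$ apply $S$ in positions $i$ and $j$, and the identity elsewhere. The equations are
$$E_{ij}:=W+S_{ij}W_{ij}=0\qquad(i<j).$$
We write $u$ for the vector of all unknowns and $Cu=0$ for the system. Thus $C$ is a 0/1 matrix. We write $\sigma\cdot u$ for the sum of $W$ over $(\{1\}\times[Q])^k$.

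**Lemma 5** *If $G$ has a $k$-clique, some $2L^k$-sparse integer vector $u$ has $Cu=0$ and $\sigma\cdot u=-1$. If $G$ has no $k$-clique, $T\ge1$, and $u$ is $T$-sparse, then:*

1. *if $S$ is $2T$-injective and $Cu=0$, then $\sigma\cdot u=0$;*
2. *if $S$ is $2T$-stable, then $|\sigma\cdot u|\le(4T)^k\|Cu\|_1$.*

**Proof.** Given a clique $v_1,\dots,v_k$, let $-W=Se_{v_1}\otimes\dots\otimes Se_{v_k}$, where $e_v$ is a unit vector. Let $W_{ij}$ be the same product with $S$ omitted in positions $i$ and $j$. This solution has $L^k+\binom k2L^{k-2}\le2L^k$ nonzero entries.

Now suppose there is no clique. Choose a nonempty set $X$ of at most $2T$ vertices containing every vertex that indexes a nonzero entry of some $W_{ij}$. In either case there is a linear map $D:\mathbb R^I\to\mathbb R^X$ such that $DS$ is the identity on $\mathbb R^X$. In the stable case each functional $Sy\mapsto y_v$ on $S\mathbb R^X$ has norm at most 1 with respect to $\|\cdot\|_1$. By Hahn–Banach we can then take all entries of $D$ in $[-1,1]$.

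Alter one row of $D$ so that the rows sum to the indicator of $\{1\}\times[Q]$. This indicator maps $Sy$ to $\sum_vy_v$, so $DS$ is still the identity on $\mathbb R^X$. In the stable case, each column of $D$ now has $\ell_1$-norm at most $2|X|\le4T$.

Put $\mu=D^{\otimes k}W$. Its entries sum to $\sigma\cdot u$. The array $D^{\otimes k}S_{ij}W_{ij}$ is obtained from $W_{ij}$ by acting only on positions other than $i,j$. It therefore vanishes at every tuple whose $i$-th and $j$-th vertices are not adjacent. At such a tuple, $\mu$ agrees with $D^{\otimes k}E_{ij}$. Every tuple in $X^k$ has such a pair of positions, so
$$|\sigma\cdot u|\le\|\mu\|_1\le\sum_{i<j}\|D^{\otimes k}E_{ij}\|_1 .$$
Both claims follow. □

### 3.2 Rational examples

We need $t$-injective sketches in which $L$ does not depend on $t$. We use generic polynomials, in the spirit of Bukh (2015).

**Lemma 6** *For some computable $f$, given $k$, $t$ and $V$, one can construct in time $f(k,t)|V|^{O(1)}$ a $t$-injective sketch with $L=2k+1$ and $Q^k\le f(k,t)|V|$.*

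**Proof.** Consider tuples $h_1,\dots,h_L$ of polynomials of degree at most $t$ in $k$ variables. Call a tuple *good* over a field $F$ if, for every nonempty $X\subseteq F^k$ with $|X|\le t$, some $h_z$ takes some value exactly once on $X$.

Over $\mathbb C$ the tuples form a vector space, say of dimension $d$. For a tuple that is not good, there are $r\le t$ distinct points and, for each $z$, a partition of these points into classes of size at least two on which $h_z$ is constant. Fix $r$ and the partitions. Polynomials of degree at most $t$ take arbitrary values at $r$ distinct points. Hence, for each choice of points, the conditions define a subspace of codimension at least $Lr/2>kr$. The points range over a variety of dimension $kr$, so the tuples arising in this way lie in a variety of dimension less than $d$. There are finitely many choices of $r$ and the partitions. Thus some tuple with integer coefficients is good over $\mathbb C$.

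Goodness of a fixed integer tuple is a universal first-order sentence. The theory of algebraically closed fields of characteristic zero is complete, so for our tuple this sentence has a proof. The proof uses only finitely many of the axioms $p\ne0$. By enumerating tuples and proofs, we compute from $k$ and $t$ a tuple and a bound $p_0$ such that the tuple is good over $\overline{\mathbb F}_p$, and hence over $\mathbb F_p$, for all primes $p\ge p_0$.

Take the least prime $Q\ge\max(p_0,|V|^{1/k})$ and embed $V$ in $\mathbb F_Q^k$. Bertrand's postulate gives the bound on $Q^k$. In any nonempty set of at most $t$ columns of the sketch, some row has exactly one 1. Such a set cannot be the support of a dependence. □

**Theorem 7** *For some computable $f$, given a graph $G$ and integers $k\ge2$ and $m\ge3$, one can construct in time $f(k,m)|V|^{O(1)}$ a sample of exactly $m$ examples such that:*

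- *if $G$ has a $k$-clique, then $\mathrm{opt}\le2(2k+1)^k$;*
- *otherwise, $\mathrm{opt}\ge m-1$.*

**Proof.** Let $T=m-2$, and form the clique system with a $2T$-injective sketch from Lemma 6. Let $r$ be the number of rows of $C$.

We first reduce the number of equations to $T$, using the rank-preserving matrices of Gabizon and Raz (2008). Let $\alpha=T!\,r^T+1$, and let $R$ be the $T\times r$ matrix with $R_{il}=\alpha^{il}$. We claim that $RCu=0$ implies $Cu=0$ when $u$ is $T$-sparse.

It suffices to show that $R$ preserves the independence of any $t\le T$ independent columns of $C$. Read these columns as polynomials $F_1,\dots,F_t$, with entry $l$ as the coefficient of $\xi^l$, and put $\Delta(\xi)=\det(F_j(\xi^i))_{i,j\le t}$. After a change of basis the $F_j$ have distinct degrees. By the rearrangement inequality, one term of the determinant then has larger degree than all others, so $\Delta\neq0$. The coefficients of the original $\Delta$ are integers of absolute value less than $\alpha$. Hence $\Delta(\alpha)\ne0$, which proves the claim.

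Let $c_1,\dots,c_T$ be the rows of $RC$, and let $c_0=-\sigma$. Let $H$ be the largest absolute value of an entry of $c_0,\dots,c_T$, and put $\Gamma=T^2\,T!\,H^T$. The sample consists of the negative example $0$ and the $T+1$ positive examples
$$c_0+\Gamma c_1,\quad\dots,\quad c_0+\Gamma c_T,\quad c_0-\Gamma(c_1+\dots+c_T).$$
If $G$ has a $k$-clique, the vector $u$ of Lemma 5 and $\theta=1/2$ form a separator.

Suppose $G$ has no $k$-clique, but some separator $(w,\theta)$ has support $J$ with $|J|\le T$. The negative example gives $\theta>0$. Summing over the positive examples gives $c_0\cdot w>0$, and we scale so that $c_0\cdot w=1$. Then $c_i\cdot w>-1/\Gamma$ for each $i\ge1$, and $\sum_{i\ge1}c_i\cdot w<1/\Gamma$. Hence $|c_i\cdot w|<T/\Gamma$ for $i\ge1$.

By the claim and Lemma 5, every vector supported in $J$ and orthogonal to $c_1,\dots,c_T$ is orthogonal to $c_0$. So on $J$ we have $c_0=\sum_{i\ge1}y_ic_i$, and by Cramer's rule we can take $|y_i|\le T!\,H^T$. This gives
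$$1=c_0\cdot w<T\cdot T!\,H^T\cdot T/\Gamma=1,$$
a contradiction. Thus $\mathrm{opt}\ge T+1=m-1$. □

### 3.3 Boolean examples

Large numbers served two purposes above: they compressed the equations, and they made strict inequalities behave like equations. We now do both jobs with 0's and 1's. First we need stable sketches. The passage from expansion to stability is due to Berinde, Gilbert, Indyk, Karloff and Strauss (2008).

**Lemma 8** *Let $L=16k$, $Q\ge\max(2^{20},|V|^{1/k})$ and $t\le\sqrt Q$. Uniformly random maps $h_1,\dots,h_L$ give a $t$-stable sketch with probability at least $5/6$.*

**Proof.** In an ordered set of $r\le t$ columns, call a 1 *late* if an earlier column has a 1 in the same row. The number of late 1's does not depend on the order. It is at least $Lr/4$ with probability at most $2^{Lr}(r/Q)^{Lr/4}\le2^{16kr}Q^{-2kr}$. There are at most $Q^{kr}$ sets of $r$ columns, and $\sum_{r\ge1}(2^{16}/Q)^{kr}\le1/6$. So assume that every set of $r\le t$ columns has at most $Lr/4$ late 1's.

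Given a $t$-sparse $y$, order its support by decreasing $|y_v|$, and give each 1 in column $v$ the weight $|y_v|$. By partial summation, the late 1's have total weight at most $(L/4)\|y\|_1$. In each row, the absolute value of the entry of $Sy$ is at least the weight of the first 1 minus the weights of the late ones. Hence $\|Sy\|_1\ge(L/2)\|y\|_1$. □

The next lemma uses only $O(T)$ rows. An extra logarithmic factor here would spoil the final bound. Its division into two cases is a standard device in random matrix theory (Rudelson & Vershynin, 2008).

**Lemma 9** *Let $c$ be a positive integer, let $r\le T^c$, and let $R$ be a uniformly random 0/1 matrix with $\rho=4(c+5)T$ rows and $r$ columns. If $T$ exceeds a bound computable from $c$, then with probability at least $5/6$, every $T$-sparse $y$ satisfies $\|Ry\|_\infty\ge T^{-3}\|y\|_\infty$.*

**Proof.** Suppose $y$ is $T$-sparse, $\|y\|_\infty=1$ and $\|Ry\|_\infty<T^{-3}$. Call a coordinate *large* if its absolute value is at least $T^{-2}$.

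Suppose fewer than $\sqrt T$ coordinates are large. Form $y'$ by rounding these to the nearest multiple of $T^{-4}$ and setting the others to zero. Then $\|Ry'\|_\infty<T^{-3}+T^{-1}<1/2$. Since $y'$ has a coordinate $\pm1$, a fixed $y'$ satisfies this with probability at most $2^{-\rho}$. There are at most $(3T^{c+4})^{\sqrt T}$ possible $y'$.

Otherwise, form $y'$ by rounding every coordinate to the nearest multiple of $T^{-4}$. Large coordinates stay large, and $\|Ry'\|_\infty<2T^{-3}\le T^{-2}/2$. By Theorem 1, a fixed $y'$ satisfies this with probability at most $T^{-\rho/4}$. There are at most $(3T^{c+4})^T$ possible $y'$.

The total failure probability is at most $(3T^{c+4})^{\sqrt T}2^{-\rho}+(3/T)^T$, which tends to zero. □

**Lemma 10** *There is a constant $\lambda_0$ with the following property. Suppose we are given $x_0\in\{0,1\}^\nu$, lists $\mathcal E$ and $\mathcal I$ of vectors in $\{0,1\}^\nu$, and integers $M\ge2$ and $\lambda\ge\lambda_0$. In time polynomial in the input length and $2^{\lambda^2}$, we can construct a Boolean sample with $\nu+d$ features and $2|\mathcal E|+|\mathcal I|+O(d)$ examples, where $d=O(\lambda+\lg M/\lg\lambda)$, such that:*

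1. *If an $s$-sparse rational $u$ has $x\cdot u=0$ on $\mathcal E$, $x\cdot u\le0$ on $\mathcal I$, and $x_0\cdot u<0$, then $\mathrm{opt}\le s+d$.*
2. *After positive scaling, the first $\nu$ weights $u$ of any separator satisfy $|x\cdot u|<1$ on $\mathcal E$, $x\cdot u<1$ on $\mathcal I$, and $x_0\cdot u<-M$.*

**Proof.** Include $0$ as a negative example, so that any separator can be scaled to have $\theta=1$. A Boolean example now says that a sum of distinct weights is greater than 1, or that it is less than 1. We describe the remaining examples in this form.

Add two weights $a,a'$ and require
$$a<1,\qquad a'<1,\qquad x\cdot u<1\ \ (x\in\mathcal E\cup\mathcal I),\qquad x\cdot u+a+a'>1\ \ (x\in\mathcal E).$$
These imply the first two conclusions of part 2. In part 1 they hold with $a=a'=2/3$, for every positive multiple of $u$.

Next add weights $b,b',b'',p$ and require
$$b>1,\qquad b'>1,\qquad b+b'+b''<1,\qquad p+b''>1.$$
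These force $p>2$, and they are satisfied by $(2,2,-4,6)$.

We now amplify $p$. By Theorem 2 and exhaustive search, we find an invertible $\lambda\times\lambda$ 0/1 matrix $Z$ such that the first row $y$ of $Z^{-1}$ has $\|y\|_1\ge2\lambda^{\lambda/4}$. Add weights $\bar p,v_1,\dots,v_\lambda$ and require
$$p+\bar p<1,\qquad (Zv)_l+\bar p>1\ \text{ if }y_l\ge0,\qquad (Zv)_l+p<1\ \text{ if }y_l<0.$$
Then $(Zv)_l>p/2$ in the first case and $(Zv)_l<-p/2$ in the second. Hence $v_1=y\cdot Zv>\lambda^{\lambda/4}p$. For any $p>2$ the requirements can be met, by taking $\bar p=-p$ and solving $(Zv)_l=\pm2p$ with the appropriate signs.

Repeat this block with fresh weights and with $v_1$ in the role of $p$. After $\lceil4\lg M/(\lambda\lg\lambda)\rceil$ blocks we have a weight $p^*$ that is forced to exceed $2M$. The last example requires $x_0\cdot u+p^*<1$. It completes part 2. In part 1 it holds once $u$ is multiplied by a large enough number. □

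**Theorem 11** *There are computable functions $g$ and $T_0$ and a randomized algorithm as follows. Given a graph $G$, an integer $k\ge2$, and an integer $T\ge\max(T_0(k),|V|^{1/(2k)})$, it constructs in time $g(k)T^{O(k)}$ a Boolean sample of $m\ge T$ examples such that:*

- *if $G$ has a $k$-clique, then $\mathrm{opt}\le g(k)\lg m/\lg\lg m$;*
- *otherwise, $\mathrm{opt}>m/g(k)$ with probability at least $2/3$.*

**Proof.** Form the clique system with a random sketch having $L=16k$ and $Q=4T^2$. An equation is indexed by a pair $i<j$ and a tuple $((z_1,a_1),\dots,(z_k,a_k))$. Group the equations into $\binom k2L^k$ classes according to $(i,j,z_1,\dots,z_k)$. Each class has $Q^k\le T^{4k}$ equations.

Each unknown occurs in at most one equation of a class, because a vertex has only one value under a given $h_z$. Let $C'$ be the matrix of a class, and draw $R$ as in Lemma 9 with $c=4k$. It follows that $RC'$ is a 0/1 matrix, and that $C'u$ is $T$-sparse whenever $u$ is.

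Apply Lemma 10, with $\mathcal E$ the list of rows of all the matrices $RC'$, with $\mathcal I$ empty, and with
$$x_0=\sigma,\qquad M=(4T)^kk^2L^kT^4,\qquad\lambda=\lceil\sqrt{\lg T}\,\rceil .$$
For suitable $g$ and $T_0$ we have $T\le m\le g(k)T$ and $2L^k+d\le g(k)\lg T/\lg\lg T$. The first claim now follows from Lemmas 5 and 10.

Suppose there is no $k$-clique. With probability at least $2/3$, the sketch is $2T$-stable and $R$ satisfies Lemma 9. In that event, suppose some separator has cost at most $T$. By Lemma 10 it gives a $T$-sparse $u$ with $\sigma\cdot u<-M$ and $\|RC'u\|_\infty<1$ for every class. Then $\|C'u\|_1\le T^4$ for every class, so $\|Cu\|_1\le k^2L^kT^4$. Lemma 5 gives $|\sigma\cdot u|\le M$, a contradiction. Hence $\mathrm{opt}>T\ge m/g(k)$. □

### 3.4 Dependence on the number of features

The samples above have many more features than examples. For a bound in $n$ we use a different construction, starting from 3SAT.

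Let $N\ge4$ be a power of two that bounds both the number of literal occurrences and the number of variables plus clauses of a formula. Give each occurrence a coordinate of $\mathbb F_2^N$. To a variable, associate the set consisting of $0$ and the indicator of its occurrences. To a clause, associate the set of vectors supported on its occurrences whose entries, read as values of the variables, satisfy it. Pad with copies of $\{0\}$. This gives sets $A_1,\dots,A_N$, each of size at most 7, and the formula is satisfiable if and only if $0\in A_1+\dots+A_N$.

**Definition 6** For $\eta>0$, an *$\eta$-solution* of a homogeneous linear system is a real vector whose entries are all at least $-\eta$ and which satisfies each equation to within $\eta$.

**Lemma 12** *There is a constant $c\ge4$ with the following property, where $B=N^c2^{16N}$. For $1\le b\le N$ we can construct, in time polynomial in $N$ and $2^b$, a homogeneous system with coefficients $0,\pm1$ and at most $N^c2^{16b}$ unknowns and equations. One unknown $u_0$ is its input, and between $2^b$ and $N^c2^b$ others are its outputs. Moreover:*

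1. *If the formula is satisfiable, there is an exact 0/1 solution with $u_0=1$ and at most $N^c$ ones.*
2. *Otherwise, in every $\eta$-solution with $u_0\ge B^5\eta$, at least $2^{b-1}$ outputs are at least $u_0/B^3$.*

**Proof.** *Hash functions.* Put $\kappa=N^6$, $q=N^{12}$, $s=\lceil2b/\lg\kappa\rceil\le N$, $K=\kappa^s$ and $\epsilon=N^{-4}$. Then $2^{2b}\le K\le N^62^{2b}$. Regard vectors in $\mathbb F_2^N$ as polynomials, and take the maps $h_z$ of Theorem 3. (In characteristic two, the irreducible polynomials needed can be found deterministically in polynomial time.) The maps take values in a space $Y$ of size $K^2$. They are $\mathbb F_2$-linear, since $\kappa$ and $q$ are powers of two. For $|X|\le K$, the average of $|h_z(X)|$ over $z$ is at least $(1-\epsilon)|X|$. This has two consequences.

(a) A nonzero $x$ has $h_z(x)=0$ for at most a $2\epsilon$ fraction of the $z$. To see this, take $X=\{0,x\}$.

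(b) Suppose at most $K$ vectors carry positive weights of total at most 1. List them by decreasing weight, and let the *decoder* $D_z(y)$ be the first one with $h_z(x)=y$, if there is one. Then the total weight of the $x$ with $D_z(h_z(x))\ne x$ is at most $\epsilon$ on average over $z$. Indeed, among the first $r$ vectors there are on average at most $\epsilon r$ such $x$, and we sum by parts.

*The system.* A *table* is a finite set of entries, and a *link* is a map from one table to another. Take a complete binary tree with leaves $1,\dots,N$. For a node $v$, let $A_v$ be the sum of the sets $A_i$ at the leaves below it. We use the following tables and links, for all $z,z'\in\mathbb F_q$.

- Each node $v$ has a table $P(v,z,z')=Y^2$.
- Each leaf $i$ has a table $A_i$, linked to every $P(i,z,z')$ by $x\mapsto(h_z(x),h_{z'}(x))$.
- Each internal node $v$, with children $v_1,v_2$, has tables $O(v,z)=Y^2$ and $J(v,z,z')=Y^4$. Five links send the entry $(y_1,y_2,y_1',y_2')$ of $J(v,z,z')$ to:
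  - $(y_1,y_2)$ in $O(v,z)$, and $(y_1',y_2')$ in $O(v,z')$;
  - $(y_i,y_i')$ in $P(v_i,z,z')$, for $i=1,2$;
  - $(y_1+y_2,\,y_1'+y_2')$ in $P(v,z,z')$.
- A table with one entry is linked to the entry $(0,0)$ of every $P(\text{root},z,z')$.
- Read the entries of $O(v,z)$ as bit strings. Each map of Theorem 3(2) links $O(v,z)$ to its own *output table* $\{0,1\}^b$.

There is one unknown for each entry of each table, and the outputs are those of the output tables. For each table, an equation says that its unknowns sum to $u_0$. For each link and each entry of its target, an equation says that the unknown of that entry is the sum of the unknowns of its preimages. There are $N^{O(1)}$ tables and links, and no table has more than $K^8\le N^{48}2^{16b}$ entries. This gives the size bounds.

For part 1, choose $x_i\in A_i$ with sum zero, and give each node the sum of the $x_i$ below it. These vectors and their hash values select one entry in each table, consistently with all links.

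*Some table has large support.* Suppose the formula is unsatisfiable. Suppose each table carries a probability distribution, and each link maps the distribution of its source to within total variation distance $\epsilon$ of that of its target. We claim that some $O(v,z)$ has support larger than $K$.

Assume not. Working up the tree, we define partial maps $D_{v,z}:Y\to A_v$ with $h_z(D_{v,z}(y))=y$ wherever defined. An equality involving an undefined value counts as false. Let $\delta_v$ be the probability that $D_{v,z}(y)=D_{v,z'}(y')$ fails, for uniform $z,z'$ and for $(y,y')$ drawn from $P(v,z,z')$. At a leaf, use the decoders of (b) for the distribution on $A_i$. This gives $\delta_i\le3\epsilon$.

At an internal node $v$, give the entry $(y_1,y_2)$ of $O(v,z)$ the *value* $D_{v_1,z}(y_1)+D_{v_2,z}(y_2)$. When defined, it lies in $A_v$, and $h_z$ maps it to $y_1+y_2$. An entry of $J(v,z,z')$ thus has two values $x,x'$, one from each half. By the links to the children, $x=x'$ fails with average probability at most
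$$e=\delta_{v_1}+\delta_{v_2}+2\epsilon.$$
Fix $z_0$ so that this bound holds for $z'=z_0$ and uniform $z$. The distribution on $O(v,z_0)$ puts weights on at most $K$ values. Let $D_{v,z}$ be the decoders that (b) gives for these weights.

In $J(v,z,z_0)$, the event that $x'$ is defined but $D_{v,z}(h_z(x'))=x'$ fails has average probability at most $2\epsilon$. Hence $D_{v,z}(y_1+y_2)=x$ fails there with average probability at most $e+2\epsilon$. This event depends only on $z$ and $(y_1,y_2)$. Its average probability is therefore at most $e+3\epsilon$ in $O(v,z)$, and at most $e+4\epsilon$ in either half of $J(v,z,z')$. Passing to $P(v,z,z')$ gives
$$\delta_v\le e+2(e+4\epsilon)+\epsilon=3(\delta_{v_1}+\delta_{v_2})+15\epsilon .$$
By induction, $\delta_v\le(6^{j+1}-3)\epsilon$ at height $j$. At the root, therefore, $e\le(2N^3-4)\epsilon$.

Every entry of $J(\text{root},z,z_0)$ belongs to one of three events:

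- $x=x'$ fails;
- $y_1+y_2\ne0$;
- $x'$ is defined and $h_z(x')=0$.

Their average probabilities are at most $e$, $2\epsilon$ and $3\epsilon$. The last bound uses (a) and $0\notin A_{\text{root}}$. Thus $1\le(2N^3+1)N^{-4}$, which is false. This proves the claim.

*Part 2.* Scale so that $u_0=1$ and $\eta\le B^{-5}$. In each table, replace the unknowns smaller than $2B^{-3}$ by zero, and normalize to get a distribution. The first step changes the table by at most $2B^{-2}$ in $\ell_1$-norm, and the second by at most $3B^{-2}$. Each link now has $\ell_1$-error at most $10B^{-2}+B\eta\le\epsilon$.

By the claim, some $O(v,z)$ had more than $2^{2b}$ unknowns of value at least $2B^{-3}$. By Theorem 3(2), their images include at least $2^{b-1}$ distinct outputs. Each of these outputs is at least $2B^{-3}-(B+1)\eta\ge B^{-3}$. □

This system is much larger than its set of outputs. We recover the loss by composing systems with geometrically decreasing $b$, much as Wigderson and Zuckerman (1999) repeatedly extract the entropy left in a source.

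**Theorem 13** *There is a constant $c_1$ with the following property. Given a formula as above and an integer $2\le T\le N$, we can construct, in time polynomial in $2^TN^{\lg T}$, a Boolean sample with $2^T\le n\le m+n\le2^TN^{c_1\lg T}$ such that:*

- *if the formula is satisfiable, then $\mathrm{opt}\le N^{c_1\lg T}$;*
- *otherwise, $\mathrm{opt}\ge2^T/T^{c_1}$.*

**Proof.** Put $\rho_0=T$, $b_i=\lceil\rho_{i-1}/16\rceil$ and $\rho_i=\rho_{i-1}-b_i$. We reach $\rho_j=0$ after $j=O(\log T)$ steps, and $b_1+\dots+b_j=T$.

Stage 1 is the system of Lemma 12 with $b=b_1$. For $2\le i\le j$, each output of stage $i-1$ is the input of a fresh copy of the system with $b=b_i$, and these copies form stage $i$. Stage $i$ has at most $N^{c(i-1)}2^{T-\rho_{i-1}}$ copies, each of size at most $N^c2^{\rho_{i-1}+16}$. So the whole system has size at most $2^TN^{O(j)}$. Its number $U$ of unknowns is at least $2^T$.

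If the formula is satisfiable, use Lemma 12(1) in each copy whose input is 1, and zeros in the other copies. This gives a 0/1 solution with first input $u_0=1$ and $N^{O(j)}$ ones. If it is unsatisfiable, consider an $\eta$-solution with $u_0\ge B^{3j+2}\eta$. By induction, at least $2^{b_1+\dots+b_i-i}$ outputs of stage $i$ are at least $u_0B^{-3i}$. So at least $2^{T-j}$ unknowns are nonzero.

Give each unknown $u$ a twin $\bar u$, intended to equal $-u$. Let $\mathcal E$ contain the forms $u+\bar u$, and the left side of each equation with every term $-u$ replaced by $\bar u$. Let $\mathcal I$ contain the forms $\bar u$, and let $x_0$ be the form $\bar u_0$. Put $\eta=U+1$, and apply Lemma 10 with $M=B^{3j+2}\eta+1$ and $\lambda=\lambda_0$. This adds $N^{O(1)}$ features.

Lemma 10(1) gives the first claim. By Lemma 10(2), any scaled separator has $|u+\bar u|<1$ and $\bar u<1$ for all unknowns. It therefore has all $u>-2$, satisfies each original equation to within $U+1$, and has $u_0>M-1$. It is thus an $\eta$-solution of the kind just considered, which gives the second claim. □

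### 3.5 Consequences

**Corollary 14**

1. *MIN FS cannot be approximated within $o(m)$, unless* FPT = W[1].
2. *On Boolean samples, MIN FS cannot be approximated within $o(m\log\log m/\log m)$, unless CLIQUE has a randomized fixed-parameter algorithm with one-sided error.*
3. *Unless* NP $\subseteq$ SUBEXP, *there is a constant $C$ such that MIN FS on Boolean samples cannot be approximated within $n/(\lg n)^{C\lg\lg n}$.*
4. *Unless* NP $\subseteq$ QP, *MIN FS on Boolean samples cannot be approximated within $n/2^{(\lg n)^\epsilon}$ for any $0<\epsilon<1$.*

*Parts 3 and 4 also hold with $m+n$ in place of $n$.*

**Proof.** In each case we reject inseparable samples at once, and run the supposed approximation algorithm on the others.

For part 1, let $\phi(m)=o(m)$ be the factor. Given $k$, choose $m\ge3$ with $2(2k+1)^k\phi(m)<m-1$. On the sample of Theorem 7, the returned cost is less than $m-1$ exactly when $G$ has a $k$-clique.

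For part 2, choose $m_0(k)$ so that $\phi(m)\,g(k)\lg m/\lg\lg m\le m/g(k)$ for all $m\ge m_0(k)$. Apply Theorem 11 with $T=\max(T_0(k),m_0(k),\lceil|V|^{1/(2k)}\rceil)$, and accept if the returned cost is at most $m/g(k)$. The time is $f(k)|V|^{O(1)}$.

For parts 3 and 4, let the factor be $n/\psi(n)$ with $\psi$ nondecreasing, and use Theorem 13. For a satisfiable formula the returned cost is at most $2^TN^{2c_1\lg T}/\psi(2^T)$. The same bound holds with $m+n$ in place of $n$. So we decide satisfiability whenever $\psi(2^T)>N^{3c_1\lg T}$.

If NP $\not\subseteq$ SUBEXP, then for some rational $0<\delta<1$, 3SAT cannot be decided in time $2^{O(N^\delta)}$. Taking $T=\lceil N^\delta\rceil$ and $C>3c_1/\delta$ proves part 3. For part 4, take $T=(\lg N)^{\lceil2/\epsilon\rceil}$. Then $\psi(2^T)\ge N^{\lg N}$, which suffices for large $N$, and the time is quasi-polynomial. □

By Theorem 4, parts 1 and 2 are optimal. Part 3 leaves a gap: we do not know whether $n/(\log n)^{C}$ is hard for some constant $C$.

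Our hypotheses are stronger than P $\ne$ NP, and there is a reason for this. Trying all small feature sets achieves factors such as $m/(\lg m)^2$ and $n/(\lg n)^{C\lg\lg n}$ in subexponential time. These factors therefore cannot be NP-hard unless NP $\subseteq$ SUBEXP. Hair and Sahai (2026, Observation 1.7) make the same point about codes.

Tables joined by projection equations appear in Dinur, Kindler, Raz and Safra (2003). Hair and Sahai also use them, together with lossless expansion to keep most entries of a table distinct, and Lemma 12 shares both ideas. Unbounded gaps at a bounded optimum were known for set cover (Karthik, Laekhanukit & Manurangsi, 2019; Lin, 2019), and they carry over to MIN FS by the transformation of Van Horn and Martinez. The greedy algorithm for set cover limits any gap obtained in that way to $O(\log m)$.

Finally, Van Horn and Martinez observed that an approximation factor growing slowly with $m$ would still improve sample-complexity bounds. Theorem 7 closes this route even if the dependence on the optimum is arbitrary. Unless FPT = W[1], no polynomial-time algorithm guarantees cost $F(\mathrm{opt})\cdot o(m)$ for any computable $F$. This says nothing about learners whose hypotheses are not sparse linear threshold functions.

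## References

Alon, N., & Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, **79**, 133–160.

Amaldi, E., & Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, **209**, 237–260.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., & Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proceedings of the 46th Allerton Conference*, 798–805.

Bukh, B. (2015). Random algebraic construction of extremal graphs. *Bulletin of the London Mathematical Society*, **47**, 939–945.

Dinur, I., Kindler, G., Raz, R., & Safra, S. (2003). Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, **23**, 205–243.

Downey, R. G., & Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoretical Computer Science*, **141**, 109–131.

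Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, **51**, 898–902.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, **55**, 119–139.

Gabizon, A., & Raz, R. (2008). Deterministic extractors for affine sources over large fields. *Combinatorica*, **28**, 415–440.

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, **56**(4), Article 20.

Hair, I. M., & Sahai, A. (2026). Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, **7**, 484–492.

Jackson, J. C., & Craven, M. W. (1996). Learning sparse perceptrons. *Advances in Neural Information Processing Systems*, **8**, 654–660.

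Karthik C. S., Laekhanukit, B., & Manurangsi, P. (2019). On the parameterized complexity of approximating dominating set. *Journal of the ACM*, **66**(5), Article 33.

Lin, B. (2019). A simple gap-producing reduction for the parameterized set cover problem. *Proceedings of the 46th International Colloquium on Automata, Languages, and Programming*, Article 81.

Rudelson, M., & Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, **218**, 600–633.

Van Horn, K. S., & Martinez, T. (1994). The minimum feature set problem. *Neural Networks*, **7**, 491–494.

Wigderson, A., & Zuckerman, D. (1999). Expanders that beat the eigenvalue bound: explicit construction and applications. *Combinatorica*, **19**, 125–138.
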